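# Minimax Offline Preference-based Reinforcement Learning with or without a Transition Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantee for `APPO` (Kang & Oh, 2025) in offline preference-based reinforcement learning (PbRL) requires a realizable transition class, a realizable value class, and order $H^5/\epsilon^4$ trajectories. We show that either class suffices, and we determine the minimax rate in each case. Let $C$ be the trajectory concentrability coefficient. Given a transition class, an adversarial algorithm without confidence sets needs order $CH/\epsilon^2$ trajectories. It also saves a factor $C$ in labels and a factor $H$ in rounds. Given only a class containing the values of deterministic candidate policies, we obtain error of order $n^{-1/C}$ from $n$ trajectories for every $C>2$. This needs no Bellman completeness or knowledge of the behavior policy, and has no explicit dependence on the horizon. Lower bounds match both rates. Removing the model thus turns the concentrability coefficient from a factor of the sample complexity into its exponent.

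## 1 Introduction

In offline PbRL, a learner receives logged trajectories together with comparisons of some pairs of them. It must return a good policy although the rewards, the transitions and the behavior policy are unknown.

Kang & Oh (2025, Theorem 4.1) showed that a game between a policy and an adversary can replace the confidence sets of earlier methods. Their theorem leaves two questions. First, its sample complexity is much larger than that of confidence-set methods, and it is unclear whether this loss is necessary. Second, it models the dynamics twice, through a transition class $\mathcal P$ and a value class $\mathcal F$, and it is unclear whether either can be dropped.

We answer both questions. Our contributions are as follows.

- **No value class.** An adversarial algorithm with a reward-weighted policy update improves the label, trajectory and iteration bounds of `APPO`. Its trajectory bound is also a factor $H$ below that of the confidence-set method of Zhan et al. (2024) (Theorem 4.1).
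- **No transition class.** Realizability of rewards and values, together with trajectory coverage of one deterministic policy, gives the rate $n^{-1/C}$. The algorithm does not need to know $C$ (Theorem 4.2).
- **Optimality.** We prove matching lower bounds. In particular, the exponent $1/C$ is exact for every real $C>2$ (Theorem 4.3).

| Method | Classes for dynamics | Labels | Trajectories | Computation |
|---|---|---|---|---|
| `APPO` | $\mathcal P$ and $\mathcal F$ | $C^2m_0$ | $\frac{R^4H^5\log\lvert\mathcal A\rvert\log\lvert\mathcal F\rvert}{\epsilon^4}+\frac{R^2H^2\log\lvert\mathcal P\rvert}{\epsilon^2}$ | $\frac{R^2H^2\log\lvert\mathcal A\rvert}{\epsilon^2}$ rounds |
| Zhan et al. | $\mathcal P$ | $Cm_0$ | $\frac{CR^2H^2\log\lvert\mathcal P\rvert}{\epsilon^2}$ | confidence sets |
| Theorem 4.1 | $\mathcal P$ | $Cm_0$ | $\frac{CR^2H\log\lvert\mathcal P\rvert}{\epsilon^2}$ | $\frac{R^2H\log\lvert\mathcal A\rvert}{\epsilon^2}$ rounds |
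| Theorem 4.2, fixed $C>2$ | $\mathcal F$ | $Cm_0$ | $(R/\epsilon)^{C}H\log(\lvert\mathcal F\rvert\lvert\mathcal R\rvert)$ | confidence sets |

*Table 1.* Bounds for the per-step classes of Kang & Oh (2025), where $m_0=\kappa^2H\log|\mathcal R|/\epsilon^2$. Constants and terms in $\log(H/\delta)$ and $\log\log n$ are omitted. The `APPO` row is as printed; Section 4 explains why its trajectory bound has no factor $C$.

### 1.1 Related Work

**Provable Offline PbRL.** Zhan et al. (2024) solve a max–min problem over confidence sets of rewards and transitions. We use their device of subtracting the return of the behavior policy. Kang & Oh (2026) reach order $\epsilon^{-2}$ with a value-based method that retains a transition class. Jia et al. (2025) showed that step-wise coverage suffices for learning rewards under a Markov behavior policy. Ren & Xie (2026) obtain $\widetilde O(H^4C_{\rm ST}/\epsilon^2)$ for $R=H$, up to link constants, assuming Bellman completeness and a policy class of bounded complexity.

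**Adversarial Training in RL.** Adversarial transition models appear in Rigter et al. (2022) and Bhardwaj et al. (2023), and Cen et al. (2025) analyze likelihood-penalized rewards. Wang et al. (2024) remove horizon factors from model-based offline RL with known rewards, using confidence sets and a variance-sensitive Hellinger inequality. Lemma A.1 is a logarithmic relative of that inequality, and it lets an incremental policy update achieve a similar gain. The update itself goes back to Dayan & Hinton (1997) and is a form of Prod (Cesa-Bianchi et al., 2007).

**Offline RL with Only Value Realizability.** Under step-wise coverage, realizability is insufficient in general (Foster et al., 2022; Jia et al., 2024; Liu et al., 2026). Xie & Jiang (2021) compare value functions in pairs under a stronger condition on the transitions. Jia et al. (2024) characterize policy evaluation through coverage in an aggregated model. We borrow pairwise comparison and hidden-state lower bounds from these works, and weighted Bellman tests from Zanette & Wainwright (2022). Our weights come from the pathwise proof of Doob's inequality (Acciaio et al., 2013). To our knowledge, the rate under trajectory concentrability was not known.

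## 2 Preliminaries

**Markov Decision Processes.** The MDP has a countable state space $\mathcal S$, a finite action space $\mathcal A$, horizon $H$, initial state $s_1$, transitions $P^\star=(P^\star_h)_{h<H}$ and rewards $r^\star=(r^\star_h)_{h\le H}$. In every model, step $H$ leads to a fixed terminal state of value zero. For a trajectory $\tau$, let $r(\tau)=\sum_h r_h(s_h,a_h)$.

We write $J_{r,P}(\pi)$ for the expected return of $\pi$ in the model $(r,P)$, and abbreviate $J_r=J_{r,P^\star}$ and $J=J_{r^\star}$. Under $P^\star$, the policy $\pi$ has state values $V^\pi_r=(V^\pi_{h,r})_h$, trajectory law $d^\pi$ and state-action marginals $d^\pi_h$.

**Offline Preference-based Reinforcement Learning.** The data consist of $M\ge1$ labeled pairs and $N\ge0$ unlabeled pairs. All $n=2(M+N)$ trajectories are drawn independently from an unknown Markov policy $\mu$. Labels follow

$$\mathbb P(y=1\mid\tau^0,\tau^1)=\Phi\big(r^\star(\tau^1)-r^\star(\tau^0)\big).$$

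The link $\Phi$ is known and satisfies $\Phi'\ge1/\kappa$ on $[-R,R]$, where $R$ bounds the returns. Since $\Phi$ takes values in $[0,1]$, we have $\kappa\ge2R$.

**General Function Approximation.** All classes are finite. The learner has a class $\mathcal G$ of reward sequences; Kang & Oh (2025) take $\mathcal G=\mathcal R^H$. It also has one of the following:

- a class $\mathcal P$ of one-step transition kernels;
- a class $\Pi$ of deterministic Markov policies and a class $\mathcal V$ of sequences $v=(v_h)_{h\le H}$, where $v_h:\mathcal S\to[0,R]$ and $v_{H+1}=0$.

Let $\mathcal L_R(r)$ be the negative log-likelihood of the labels, summed over the $M$ pairs. Let $\mathcal L_P(P)$ be the negative log-likelihood of the transitions, summed over all $n$ trajectories and all $h<H$.

**Additional Notations.** $\widehat{\mathbb E}$ is the average over the $n$ trajectories, and $\mathrm{Hel}(p,q)=1-\sum_x\sqrt{p(x)q(x)}$ is the squared Hellinger distance. For $\delta\in(0,1)$, set

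$$L_R=\log(6|\mathcal G|/\delta),\qquad L_P=H\log(3H|\mathcal P|/\delta).$$

## 3 Algorithm

### 3.1 Adversarial Optimization with a Transition Class

The adversary chooses a whole model and pays for its lack of fit. The policy then reweights each action by its shifted value in that model.

> **Algorithm 1: Reward-Weighted Adversarial Policy Optimization**
>
> 1. **Input:** $\epsilon\in(0,R]$ and $\delta$. Set $K=R^2/\epsilon$, $\lambda_R=\epsilon/(4L_R)$, $\lambda_P=\epsilon/(2L_P)$, $T=\lceil R^2H\log|\mathcal A|/\epsilon^2\rceil$ and $\pi^1_h=\mathrm{Unif}(\mathcal A)$.
> 2. For $t=1,\dots,T$, perform Lines 3–5.
> 3. Choose $(r^t,P^t)\in\mathcal G\times\mathcal P^{H-1}$ to minimize
> $$J_{r,P}(\pi^t)-\widehat{\mathbb E}\,r(\tau)+\lambda_R\mathcal L_R(r)+\lambda_P\mathcal L_P(P).$$
> 4. Compute the values $Q^t,V^t$ of $\pi^t$ in $(r^t,P^t)$.
> 5. Update $\displaystyle \pi^{t+1}_h(a\mid s)=\pi^t_h(a\mid s)\,\frac{K+Q^t_h(s,a)}{K+V^t_h(s)}$.
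> 6. **Return** the policy $\hat\pi$ that draws $t$ uniformly and follows $\pi^t$ for the episode.

### 3.2 Running-Maximum Tests without a Transition Class

Fix $\pi\in\Pi$ and $r\in\mathcal G$. We test a candidate $v\in\mathcal V$ for $V^\pi_r$ against each rival $u\in\mathcal V$. As in Watkins (1989), a trajectory is used only up to its first deviation from $\pi$:

$$m=\min\{h:a_h\ne\pi_h(s_h)\},\qquad m=H+1\text{ if there is none}.$$

Define the gap and its running maximum by

$$D_h=\frac{u_h(s_h)-v_h(s_h)}R,\qquad S_h=\max\{0,D_1,\dots,D_h\}\in[0,1].$$

For $p\ge2$, let $\psi_p(x)=\frac12(x^{p-1}+x^{2p-3})$ and

$$Z=\frac1R\sum_{h<m}\psi_p(S_h)\big[r_h(s_h,a_h)+v_{h+1}(s_{h+1})-v_h(s_h)\big],\qquad W=S_m^{2p-2}.$$

Both statistics depend on $(\pi,r,u,v,p)$. To adapt to unknown coverage, we use a grid $\mathcal E$ of exponents. Set

$$\ell=\lceil\log n\rceil,\quad \mathcal E=\{2+j/\ell:j=0,\dots,\ell^2\},\quad L_V=\log\frac{12|\Pi||\mathcal G||\mathcal V|^2|\mathcal E|}{\delta},\quad \iota=\frac{L_V}n.$$

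> **Algorithm 2: Pessimism with Running-Maximum Tests**
>
> 1. Let $\widehat{\mathcal G}=\{r\in\mathcal G:\mathcal L_R(r)\le\min_{r'}\mathcal L_R(r')+2L_R\}$.
> 2. For each $(\pi,r)$, retain $v\in\mathcal V$ if, for all $u\in\mathcal V$ and $p\in\mathcal E$,
> $$\widehat{\mathbb E}Z\le5\sqrt{\iota\,\widehat{\mathbb E}W}+9\iota .$$
> 3. Let $\underline J(\pi,r)$ be the least $v_1(s_1)$ among the retained $v$, or $0$ if none is retained.
> 4. **Return** $\hat\pi\in\arg\max_{\pi\in\Pi}\min_{r\in\widehat{\mathcal G}}\big[\underline J(\pi,r)-\widehat{\mathbb E}\,r(\tau)\big]$.

**Remark on Computational Complexity.** Like `APPO`, Algorithm 1 solves one penalized minimization per round and uses no confidence set or max–min oracle. The oracles differ, however. `APPO` minimizes over value functions, whereas we minimize over models and evaluate a policy in the chosen model. Neither minimization is known to take polynomial time for general classes. Algorithm 2 enumerates its classes, so its guarantee is statistical only.

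## 4 Theoretical Analysis

**Assumption 1 (Reward realizability).** We have $r^\star\in\mathcal G$. Every $r\in\mathcal G$ has $r_h\ge0$ and $r(\tau)\le R$ for all $\tau\in(\mathcal S\times\mathcal A)^H$.

**Assumption 2 (Transition realizability).** $P^\star_h\in\mathcal P$ for all $h<H$.

**Assumption 3 (Value realizability on $\Pi$).** $V^\pi_r\in\mathcal V$ for all $\pi\in\Pi$ and $r\in\mathcal G$.

The assumptions of Kang & Oh (2025) imply all three. They require a class $\mathcal F$ of $[0,R]$-valued functions that contains $Q^\pi_{h,r}$ for *every* policy. Taking $h=H$ shows that their rewards are nonnegative. For Assumption 3, let $\Pi$ be the greedy policies of $\mathcal F^H$, and let $\mathcal V$ consist of the sequences $v_h(s)=f_h(s,\pi_h(s))$ with $f\in\mathcal F^H$ and $\pi\in\Pi$. Then $\Pi$ contains the greedy optimal policy and $\log(|\Pi||\mathcal V|)\le3H\log|\mathcal F|$.

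We measure coverage of a comparator $\pi$ by

$$C_{\rm TR}(\pi)=\sup_\tau\frac{d^\pi(\tau)}{d^\mu(\tau)},\qquad C_{\rm ST}(\pi)=\sup_{h,s,a}\frac{d^\pi_h(s,a)}{d^\mu_h(s,a)},\qquad \chi(\pi)=\min\{C_{\rm TR}(\pi),HC_{\rm ST}(\pi)\}.$$

Both $C_{\rm ST}(\pi)$ and $\chi(\pi)$ lie in $[1,C_{\rm TR}(\pi)]$.

**Theorem 4.1.** *Under Assumptions 1 and 2, the following holds with probability at least $1-\delta$. Algorithm 1 achieves $J(\pi)-J(\hat\pi)\le5\epsilon$ for every policy $\pi$ such that*

$$M\ge\frac{\chi(\pi)\,\kappa^2L_R}{\epsilon^2}\qquad\text{and}\qquad n\ge\frac{9\,C_{\rm ST}(\pi)\,R^2H\log(3H|\mathcal P|/\delta)}{\epsilon^2}.$$

**Discussion on Theorem 4.1.** The theorem needs no value class, and the tuning does not involve coverage. It remains informative when only $C_{\rm ST}$ is small.

The printed trajectory bound of `APPO` has no coverage factor because the proof of its Lemma D.2 omits the multiplier $\lambda=\Theta(C_{\rm TR})$ of the penalty. Restoring the multiplier scales that bound by $C_{\rm TR}^2$. Theorem 4.3(a) shows that our linear factor is necessary.

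**Proof Sketch.** The logarithm of the policy update is $\log(K+Q^t_h)-\log(K+V^t_h)$. Its expectation under the comparator telescopes over $t$. It also telescopes over $h$, at the cost of the *squared* Hellinger errors of the model. The curvature of the logarithm therefore costs $R^2/K$ once per episode rather than once per step, and the likelihood penalty cancels the Hellinger errors. Appendix A gives the proof.

**Theorem 4.2.** *Under Assumptions 1 and 3, the following holds with probability at least $1-\delta$. For every $\pi\in\Pi$ and every real $C\ge\max\{2,C_{\rm TR}(\pi)\}$, Algorithm 2 achieves*

$$J(\pi)-J(\hat\pi)\le2\kappa\sqrt{\frac{\chi(\pi)L_R}{M}}+50R\sqrt\Gamma\left(\frac{L_V}{n}\right)^{1/C},\qquad \Gamma=1+\min\Big\{\frac1{C-2},\,\ell\Big\}.$$

**Discussion on Theorem 4.2.** After bounding $\chi(\pi)$ by $C$, the horizon and the numbers of states and actions enter only through the class sizes. We have $\Gamma\le2$ for $C\ge3$. The label complexity is the same as with a model, so only the trajectory count pays for the weaker assumption. For $C<4$, even that count has a better power of $\epsilon$ than the bound for `APPO`. Unlike in Theorem 4.1, the comparator must be deterministic.

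**Proof Sketch.** Take the rival $u=V^\pi_r$. If $v$ had no Bellman error, the gap $D_h$ would be a martingale until the first deviation. From any point before a deviation, the data follow $\pi$ to the end with probability at least $1/C$, and the gap then ends at zero. A positive gap must therefore grow on the other trajectories. Doob's $L^p$ inequality has constant $p/(p-1)$, and it rules out this growth when $\frac p{p-1}(1-\frac1C)<1$, that is, when $p>C$. The statistic $Z$ makes this argument pathwise. Its first power detects the gap, and its second absorbs the sampling noise. Appendix B gives the proof.

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. For each integer $d\ge1$ and each case below, there are function classes and a family of instances satisfying Assumption 1, each with an optimal policy $\pi^\star$ such that $C_{\rm TR}(\pi^\star)\le C$. For every algorithm, the expected sub-optimality on some instance of the family is at least the stated amount.*

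*(a) Let $C\ge2$ and $H\ge4$. With $|\mathcal G|=1$, $|\mathcal P|=2^d$ and Assumption 2, the amount is*

$$cR\min\{1,\sqrt{CHd/n}\}.$$

*(b) Let $C,H\ge2$, $\kappa\ge4R$, and $\Phi(x)=\frac12+x/\kappa$ on $[-R,R]$. With $|\mathcal G|=2^d$, $|\mathcal P|=1$ and Assumption 2, the amount is*

$$c\min\{R,\kappa\sqrt{Cd/M}\}.$$

*(c) Let $C>2$, $n\ge d$ and $H\ge\log^2(4n/d)+4$. With $|\mathcal G|=1$, $\pi^\star\in\Pi$, $|\Pi|=2^d$, $|\mathcal V|\le4^d$ and Assumption 3, the amount is*

$$\frac R{27}\Big(1-\frac2C\Big)\Big(\frac dn\Big)^{1/C}.$$

**Discussion on Theorem 4.3.** Parts (a) and (b) match both sample sizes of Theorem 4.1, up to the $\log(H/\delta)$ terms. Part (b) is a worst case over links and does not claim that $\kappa$ is necessary for each link.

Part (c) matches Theorem 4.2 in $R$, $n$ and the class sizes. For $C\ge3$ and $d\ge\log n$, taking $\delta=1/n$ shows that the trajectory terms differ by an absolute constant. Part (c) concerns Assumption 3, and does not apply to realizability for all policies. Appendix C gives the proofs.

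## A Detailed Proof of Theorem 4.1

Write $\Delta_R(r)=\mathcal L_R(r)-\mathcal L_R(r^\star)$ and $\Delta_P(P)=\mathcal L_P(P)-\mathcal L_P(P^\star)$. Define the centered reward error

$$e_\pi(r)=\big[J(\pi)-\widehat{\mathbb E}\,r^\star(\tau)\big]-\big[J_r(\pi)-\widehat{\mathbb E}\,r(\tau)\big].$$

The standard estimates for these quantities are proved in Appendix D.

### A.1 Policy Update

**Lemma A.1.** *If $X$ takes values in $[K,2K]$, then for all distributions $p,q$,*

$$\mathbb E_p\log X-\log\mathbb E_qX\le9\,\mathrm{Hel}(p,q).$$

*Proof.* Let $z=X/\mathbb E_qX-1$, so that $z\in[-\frac12,1]$ and $\mathbb E_qz=0$. The function $z-z^2/4-\log(1+z)$ vanishes at $0$ and has derivative $z(1-z)/(2+2z)$. It is therefore nonnegative on this interval, and the left side of the claim is at most $\mathbb E_pz-\frac14\mathbb E_pz^2$.

Put $b=\sqrt p-\sqrt q$. Then $p-q=2b\sqrt p-b^2$ and $\sum b^2=2\,\mathrm{Hel}(p,q)$. Hence

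$$\mathbb E_pz=\sum(2b\sqrt p\,z-b^2z)\le4\sum b^2+\tfrac14\mathbb E_pz^2+\tfrac12\sum b^2=9\,\mathrm{Hel}(p,q)+\tfrac14\mathbb E_pz^2.\qquad\square$$

**Lemma A.2.** *For any policy $\pi$, define, with expectations under $P^\star$,*

$$G_t=\mathbb E_\pi\sum_{h=1}^H\log\frac{\pi^{t+1}_h(a_h\mid s_h)}{\pi^t_h(a_h\mid s_h)},\qquad B_t=\mathbb E_\pi\sum_{h<H}\mathrm{Hel}\big(P^\star_h(\cdot\mid s_h,a_h),P^t_h(\cdot\mid s_h,a_h)\big).$$

*Then $\sum_{t=1}^TG_t\le H\log|\mathcal A|$, and*

$$J_{r^t}(\pi)-V^t_1(s_1)\le KG_t+9KB_t+R^2/K.$$

*Proof.* The first claim follows by telescoping over $t$, since $\pi^1$ is uniform and $\pi^{T+1}_h(a\mid s)\le1$.

For the second, fix $(h,s,a)$ and let $X(s')=K+r^t_h(s,a)+V^t_{h+1}(s')$. Assumption 1 and $K\ge R$ give $X\in[K,K+R]\subseteq[K,2K]$. The mean of $X$ under $P^t_h(\cdot\mid s,a)$ is $K+Q^t_h(s,a)$. Moreover,

$$\log X(s')\ge\log\big(K+V^t_{h+1}(s')\big)+\frac{r^t_h(s,a)}{K+R}.$$

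Lemma A.1, with both kernels evaluated at $(s,a)$, yields

$$\log\big(K+Q^t_h(s,a)\big)\ge\mathbb E_{s'\sim P^\star_h}\log\big(K+V^t_{h+1}(s')\big)+\frac{r^t_h(s,a)}{K+R}-9\,\mathrm{Hel}(P^\star_h,P^t_h).$$

At $h=H$ the two kernels agree. Subtract $\log(K+V^t_h(s))$, take expectations under $\pi$, and sum over $h$:

$$G_t\ge\log K-\log\big(K+V^t_1(s_1)\big)+\frac{J_{r^t}(\pi)}{K+R}-9B_t.$$

Multiply by $K$. The claim follows because $K\log(1+x/K)\le x$ and $Kx/(K+R)\ge x-R^2/K$ for $x\in[0,R]$. $\square$

### A.2 Bounding Sub-optimality

*Proof of Theorem 4.1.* Apply Lemma D.1 to the transitions at each step, with failure probability $\delta/(3H)$, and sum over steps. With probability at least $1-\delta/3$, every $P\in\mathcal P^{H-1}$ satisfies

$$n\sum_{h<H}\mathbb E_{d^\mu_h}\mathrm{Hel}(P^\star_h,P_h)\le\tfrac12\Delta_P(P)+L_P.$$

Work on this event and that of Lemma D.3, and fix $\pi$ as in the theorem.

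**Transition error.** A change of measure and the condition on $n$ give

$$9KB_t\le\frac{9R^2C_{\rm ST}(\pi)}{\epsilon n}\Big(\tfrac12\Delta_P(P^t)+L_P\Big)\le\lambda_P\Delta_P(P^t)+\epsilon.\tag{1}$$

**Reward error.** Lemma D.3, the condition on $M$, and $\sqrt x\le(x+1)/2$ give

$$e_\pi(r^t)\le\epsilon\sqrt{\frac{\Delta_R(r^t)}{2L_R}+1}+\frac\epsilon2\le\lambda_R\Delta_R(r^t)+\frac{3\epsilon}2.\tag{2}$$

**Conservatism.** The true model is feasible in Line 3, so

$$J(\pi^t)-\widehat{\mathbb E}\,r^\star(\tau)\ge V^t_1(s_1)-\widehat{\mathbb E}\,r^t(\tau)+\lambda_R\Delta_R(r^t)+\lambda_P\Delta_P(P^t).$$

Rearranging, and then applying Lemma A.2, (1) and (2), we obtain

$$\begin{aligned}J(\pi)-J(\pi^t)&\le e_\pi(r^t)+\big[J_{r^t}(\pi)-V^t_1(s_1)\big]-\lambda_R\Delta_R(r^t)-\lambda_P\Delta_P(P^t)\\&\le\tfrac72\epsilon+KG_t.\end{aligned}$$

Average over $t$. The last term contributes at most $KH\log|\mathcal A|/T\le\epsilon$. $\square$

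## B Detailed Proof of Theorem 4.2

Unmarked expectations in this appendix are under $\mu$.

### B.1 Population Analysis of the Tests

**Lemma B.1.** *On every trajectory, $|Z|\le2\sqrt W\le2$. If $v=V^\pi_r$, then $\mathbb EZ=0$ for all $u$ and $p$.*

*Proof.* Put $w_h=\psi_p(S_h)$ and $w_0=0$. Summation by parts gives

$$Z=\sum_{k<m}(w_k-w_{k-1})\,\frac{\sum_{h=k}^{m-1}r_h(s_h,a_h)+v_m(s_m)-v_k(s_k)}R.$$

Each fraction lies in $[-1,2]$. The weights are nondecreasing, and $w_m\le S_m^{p-1}=\sqrt W$ because $2p-3\ge p-1$. This proves the first claim.

The variable $w_h\mathbf 1\{h<m\}$ is determined by $(s_1,a_1,\dots,s_h,a_h)$, and it vanishes unless $a_h=\pi_h(s_h)$. For $v=V^\pi_r$, the Bellman equation therefore gives each summand in the definition of $Z$ mean zero. $\square$

**Lemma B.2.** *If $C_{\rm TR}(\pi)\le C$, then for all $u,v\in\mathcal V$ and $q>1$,*

$$\mathbb E\sum_{h<m}S_h^{q-1}(D_h-D_{h+1})\ge\frac{S_1^q}q+\Big(\frac1C-\frac1q\Big)\mathbb ES_m^q.$$

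*Proof.* **Step 1.** We start with the pathwise Doob argument. Since $S_1^{q-1}D_1=S_1^q$, summation by parts gives

$$\sum_{h<m}S_h^{q-1}(D_h-D_{h+1})=S_1^q+\sum_{h=2}^m(S_h^{q-1}-S_{h-1}^{q-1})D_h-S_m^{q-1}D_m.$$

Whenever $S_h>S_{h-1}$ we have $D_h=S_h$. Therefore

$$(S_h^{q-1}-S_{h-1}^{q-1})D_h\ge\int_{S_{h-1}}^{S_h}(q-1)x^{q-1}\,dx=\Big(1-\frac1q\Big)(S_h^q-S_{h-1}^q).$$

Also, $D_{H+1}=0$ implies $S_m^{q-1}D_m\le S_m^q\mathbf 1\{m\le H\}$. Combining these facts,

$$\sum_{h<m}S_h^{q-1}(D_h-D_{h+1})\ge\frac{S_1^q}q+S_m^q\Big(\mathbf 1\{m=H+1\}-\frac1q\Big).\tag{3}$$

**Step 2.** Because $\pi$ is deterministic, every trajectory in the support of $d^\pi$ satisfies

$$\prod_{k=1}^H\mu_k(a_k\mid s_k)=\frac{d^\mu(\tau)}{d^\pi(\tau)}\ge\frac1C.$$

The same bound holds for every partial product. Take a history $(s_1,a_1,\dots,s_h)$ of positive probability with $m\ge h$. Continuing it with $\pi$ produces a trajectory in the support of $d^\pi$. Hence

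$$\mathbb P_\mu(m=H+1\mid s_1,a_1,\dots,s_h)=\mathbb E_\pi\Big[\prod_{k=h}^H\mu_k(a_k\mid s_k)\,\Big|\,s_h\Big]\ge\frac1C.$$

With $S_0=0$, and using $S_{H+1}=S_H$, write

$$S_m^q=\sum_{h=1}^H(S_h^q-S_{h-1}^q)\mathbf 1\{m\ge h\}.$$

The $h$-th summand is nonnegative and is determined by the history up to $s_h$. Conditioning term by term gives $\mathbb E[S_m^q\mathbf 1\{m=H+1\}]\ge\mathbb ES_m^q/C$. Take expectations in (3), noting that $S_1$ is deterministic. $\square$

**Lemma B.3.** *Suppose $u=V^\pi_r$ and $p\ge C\ge\max\{2,C_{\rm TR}(\pi)\}$. Then*

$$2\,\mathbb EZ\ge\frac{S_1^p}p+\beta\,\mathbb EW,\qquad\text{where }\beta=\frac1C-\frac1{2p-2}.$$

*Proof.* Subtract from $Z$ the same weighted sum formed with the temporal differences of $u$. That sum has mean zero, as in Lemma B.1. Thus

$$\mathbb EZ=\mathbb E\sum_{h<m}\psi_p(S_h)(D_h-D_{h+1}).$$

Add the inequalities of Lemma B.2 for $q=p$ and $q=2p-2$. Then discard the nonnegative terms $(1/C-1/p)\mathbb ES_m^p$ and $S_1^{2p-2}/(2p-2)$. $\square$

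### B.2 Estimation Error

**Lemma B.4.** *With probability at least $1-\delta/3$, we have $\underline J(\pi,r)\le J_r(\pi)$ for all $\pi\in\Pi$ and $r\in\mathcal G$. On the same event, for every $C\ge\max\{2,C_{\rm TR}(\pi)\}$,*

$$J_r(\pi)-\underline J(\pi,r)\le50R\sqrt\Gamma\,\iota^{1/C}.$$

*Proof.* **Step 1.** If $|X-\mathbb EX|\le b$, Bernstein's inequality gives

$$|\widehat{\mathbb E}X-\mathbb EX|\le\sqrt{2\iota\operatorname{Var}X}+\tfrac23b\iota$$

with probability at least $1-2e^{-L_V}$. We apply this to $Z$, with $b=4$ and $\operatorname{Var}Z\le4\mathbb EW$, and to $W$, with $b=1$ and $\operatorname{Var}W\le\mathbb EW$. By a union bound, with probability at least $1-\delta/3$, all tuples $(\pi,r,u,v,p)$ satisfy

$$|\widehat{\mathbb E}Z-\mathbb EZ|\le3\sqrt{\iota\,\mathbb EW}+3\iota,\qquad\mathbb EW\le2\widehat{\mathbb E}W+4\iota,\qquad\widehat{\mathbb E}W\le2\mathbb EW+2\iota.\tag{4}$$

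For $v=V^\pi_r$, Lemma B.1 and (4) give $\widehat{\mathbb E}Z\le5\sqrt{\iota\widehat{\mathbb E}W}+9\iota$. The true value function is thus retained, which proves the first claim.

**Step 2.** Note that $\iota\ge1/n$. If $C\ge2+\ell$, then $\iota^{1/C}\ge1/e$ and the second claim is trivial. Otherwise, let $p$ be the smallest point of $\mathcal E$ strictly above $C$. Then

$$0<\frac1C-\frac1p\le\frac1{4\ell},\qquad p-2\ge\max\Big\{C-2,\frac1\ell\Big\}.$$

Let $v$ be retained, and take $u=V^\pi_r$. The test and (4) give $\mathbb EZ\le11\sqrt{\iota\,\mathbb EW}+20\iota$. Since $0<\beta\le1$, Lemma B.3 implies

$$\frac{S_1^p}p\le22\sqrt{\iota\,\mathbb EW}-\beta\,\mathbb EW+40\iota\le\frac{121\iota}\beta+40\iota\le\frac{161\iota}\beta.$$

Moreover, $\beta\ge\frac1p-\frac1{2p-2}$, so $p/\beta\le2p^2\big(1+\frac1{p-2}\big)\le2p^2\Gamma$. Using $p^{2/p}\le e^{2/e}$ and $\iota^{1/p}\le n^{1/(4\ell)}\iota^{1/C}$, we obtain

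$$S_1\le(322\,p^2\Gamma\iota)^{1/p}\le\sqrt{322\,\Gamma}\;e^{2/e+1/4}\,\iota^{1/C}\le50\sqrt\Gamma\,\iota^{1/C}.$$

Finally, $J_r(\pi)-v_1(s_1)=RD_1\le RS_1$. $\square$

*Proof of Theorem 4.2.* Work on the events of Lemmas B.4 and D.3. The latter gives $\Delta_R(r)\ge-2L_R$ for all $r$, so $r^\star\in\widehat{\mathcal G}$. Every $r\in\widehat{\mathcal G}$ has $\Delta_R(r)\le2L_R$, and hence $e_\pi(r)\le2\kappa\sqrt{\chi(\pi)L_R/M}$.

Let $F(\pi)$ denote the objective maximized in Line 4 of Algorithm 2. The two claims of Lemma B.4 give

$$\begin{aligned}J(\hat\pi)-\widehat{\mathbb E}\,r^\star(\tau)&\ge F(\hat\pi)\ge F(\pi)\\&\ge J(\pi)-\widehat{\mathbb E}\,r^\star(\tau)-\max_{r\in\widehat{\mathcal G}}e_\pi(r)-50R\sqrt\Gamma\,\iota^{1/C}.\qquad\square\end{aligned}$$

## C Detailed Proof of Theorem 4.3

We use Assouad's argument in the following form.

**Lemma C.1.** *For each $\theta\in\{\pm1\}^I$, consider a possibly random instance with marginal data law $\mathbb P_\theta$. Suppose that flipping one sign changes $\mathbb P_\theta$ by at most $1/2$ in total variation. Suppose also that the output policy determines numbers $z_i\in[0,1]$ such that its sub-optimality is always at least $\omega\sum_i|z_i-\mathbf 1\{\theta_i=1\}|$. Then some instance has expected sub-optimality at least $\omega|I|/4$.*

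*Proof.* For two sign vectors that differ only at $i$, we have $\mathbb E_+[1-z_i]+\mathbb E_-[z_i]\ge1/2$. Average over $\theta$ and sum over $i$. $\square$

When $|\mathcal G|=1$, the labels are generated from the trajectories by a known rule, so they do not increase total variation. In (a) and (b) we use Pinsker's inequality and the bound $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(y))\le\frac{16}3(x-y)^2$ for $y\in[\frac14,\frac34]$.

### C.1 Lower Bounds with a Transition Class

*Proof of (a).* The states are $s_1,x_1,\dots,x_d$ and two absorbing states $\mathsf{good}$ and $\mathsf{bad}$. The actions are $0,\pm1$. The reward is $R/H$ per step in $\mathsf{good}$ and zero elsewhere.

From the initial state, every action moves to each $x_i$ with probability $1/(Hd)$ and otherwise stays. At step $h$, action $a$ at $x_i$ leads to $\mathsf{good}$ with probability $\frac12+a\theta_{h,i}\Delta$, and otherwise to $\mathsf{bad}$. Here

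$$\Delta=\tfrac1{10}\min\{1,\sqrt{CHd/n}\}.$$

There are $2^d$ possible one-step kernels. At each $x_i$, the policy $\mu$ plays each of $\pm1$ with probability $1/C$. In all other cases it plays $0$. The optimal policy that plays $\theta_{h,i}$ at $x_i$ and $0$ elsewhere has $C_{\rm TR}=C$.

Let $I=\{(h,i):2\le h\le H/2,\ i\le d\}$ and fix the other signs. Then $|I|\ge Hd/5$. For $(h,i)\in I$, the probability that $s_h=x_i$ lies in $[\frac1{2Hd},\frac1{Hd}]$, and a wrong action there costs at least $R\Delta/2$. Let $z_{h,i}$ be the conditional probability that the output plays $+1$ there. We may then take $\omega=R\Delta/(4Hd)$.

The KL divergence between neighboring data laws is at most

$$n\cdot\frac2{CHd}\cdot\frac{16}3(2\Delta)^2\le\frac12.$$

Lemma C.1 gives the bound $R\Delta/80$. $\square$

*Proof of (b).* The initial state moves to a uniformly chosen absorbing state $x_i$, $i\le d$. The only nonzero reward is $r_2(x_i,a)=R/2+a\theta_i\Delta$ for $a\in\{0,\pm1\}$, where

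$$\Delta=\tfrac1{27}\min\{R,\kappa\sqrt{Cd/M}\}.$$

At step 2, $\mu$ plays each of $\pm1$ with probability $1/C$. In all other cases it plays $0$. Again an optimal policy has $C_{\rm TR}=C$.

Flipping $\theta_i$ affects a labeled pair with probability at most $4/(Cd)$, and changes its label probability by at most $4\Delta/\kappa$. The KL divergence is therefore at most

$$M\cdot\frac4{Cd}\cdot\frac{16}3\Big(\frac{4\Delta}\kappa\Big)^2\le\frac12.$$

Apply Lemma C.1 with $\omega=\Delta/d$ and with $z_i$ the probability of playing $+1$ at $x_i$ in step 2. The bound is $\Delta/4$. $\square$

### C.2 Lower Bound without a Transition Class

*Proof of (c).* Set $\Lambda=\log(4n/d)>1$, $k=\lceil\Lambda^2\rceil$ and $B=2(k+1)n^2$. Define

$$\alpha_0=\frac1{C-1},\qquad\alpha_j=1-e^{-\Lambda/k}\ \ (1\le j\le k),\qquad\gamma_j=\frac{1-\alpha_j}{1-\alpha_j+\alpha_j/C},\qquad\gamma=\prod_{j=0}^k\gamma_j.$$

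**Construction.** There are $d$ chains. Each has layers $0,\dots,k$ of $B$ states, and layer $j$ is visited at step $j+2$. Three absorbing states $\mathsf{good},\mathsf{safe},\mathsf{bad}$ pay $R$, $R(1-\gamma/2)$ and $0$, respectively, at step $H\ge k+3$. There are no other rewards. To define the kernels everywhere, a nonabsorbing state at a step other than its own leads to $\mathsf{bad}$.

The actions are *go* and *quit*. They have no effect at $s_1$ or at the absorbing states, where $\mu$ plays *go*. The state $s_1$ moves to a uniform layer-0 state of a uniform chain. Quitting leads to $\mathsf{safe}$ from layer 0, and to $\mathsf{bad}$ from later layers. To *advance* from layer $j<k$ means to move to a uniform state of layer $j+1$ in the same chain.

- **If $\theta_i=-1$,** then $\mu$ plays *go* with probability $1-\alpha_j+\alpha_j/C$ throughout layer $j$ of chain $i$. This action advances with probability $\gamma_j$ and otherwise leads to $\mathsf{good}$. Advancing from layer $k$ leads to $\mathsf{bad}$.
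- **If $\theta_i=+1$,** each state of layer $j$ is marked independently with probability $\alpha_j$. The marks are a hidden, fixed part of the instance. At a marked state, $\mu$ plays *go* with probability $1/C$, and *go* leads to $\mathsf{good}$. At an unmarked state, $\mu$ always plays *go*, which advances. Advancing from layer $k$ leads to $\mathsf{good}$.

**Assumptions.** Let $\pi_\theta$ quit at layer 0 of the negative chains and go everywhere else, and let $\Pi=\{\pi_\theta\}_\theta$. Going throughout has value $R$ from every state of a positive chain. From layer 0 of a negative chain it has value $R(1-\gamma)$, and quitting at a later layer cannot improve on this. Hence $\pi_\theta$ is optimal.

The value function of $\pi_{\theta'}$ in an instance with signs $\theta$ does not depend on the marks. A class of size at most $4^d$ therefore satisfies Assumption 3.

In a positive chain, $\pi_\theta$ meets at most one marked state. In a negative chain it quits at once, which $\mu$ does with probability $\alpha_0(1-1/C)=1/C$. Thus $C_{\rm TR}(\pi_\theta)\le C$ for every marking.

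**Indistinguishability.** Generate the trajectories in sequence, revealing each mark on the first visit to its state. Under either sign, a first visit to a state in layer $j$ has the same three outcomes:

| Outcome | Probability |
|---|---|
| quit | $\alpha_j(1-1/C)$ |
| go and exit to $\mathsf{good}$ | $\alpha_j/C$ |
| go and advance | $1-\alpha_j$ |

The data under two sign vectors that differ only at $i$ can thus be coupled to agree, unless a state of chain $i$ is visited twice or some trajectory advances from its last layer. Under $\theta_i=-1$, these events have total probability at most

$$\binom n2\frac{k+1}B+\frac nd\prod_{j=0}^k(1-\alpha_j)\le\frac14+\frac nde^{-\Lambda}=\frac12.$$

**Bounding Sub-optimality.** Let $z_i$ be the probability that the output plays *go* on entering chain $i$. A wrong choice costs at least $R\gamma/2$. Lemma C.1 with $\omega=R\gamma/(2d)$ gives the lower bound $R\gamma/8$.

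It remains to estimate $\gamma$. First, $\gamma_0=1-(C-1)^{-2}\ge1-2/C$. Next, $e^x-1\le x+x^2$ on $[0,1]$ gives $k(e^{\Lambda/k}-1)\le\Lambda+1$. Therefore

$$\prod_{j=1}^k\gamma_j=\Big(1+\frac{e^{\Lambda/k}-1}C\Big)^{-k}\ge e^{-(\Lambda+1)/C}\ge\frac1{\sqrt{4e}}\Big(\frac dn\Big)^{1/C}.$$

The claim follows from $8\sqrt{4e}<27$. $\square$

## D Supporting Lemmas

The first lemma is the standard likelihood bound (see Zhang, 2006).

**Lemma D.1.** *Let $(x_i,y_i)_{i\le k}$ be i.i.d. with $y_i\sim p^\star(\cdot\mid x_i)$, and let $\mathcal Q$ be a finite class of conditional laws. With probability at least $1-\delta'$, every $q\in\mathcal Q$ satisfies*

$$k\,\mathbb E_x\mathrm{Hel}\big(p^\star(\cdot\mid x),q(\cdot\mid x)\big)\le\frac12\sum_{i=1}^k\log\frac{p^\star(y_i\mid x_i)}{q(y_i\mid x_i)}+\log\frac{|\mathcal Q|}{\delta'}.$$

*Proof.* The product $\prod_i\sqrt{q(y_i\mid x_i)/p^\star(y_i\mid x_i)}$ has expectation $(1-\mathbb E_x\mathrm{Hel})^k\le\exp(-k\,\mathbb E_x\mathrm{Hel})$. Apply Markov's inequality and a union bound. $\square$

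The step-wise part of the next lemma is a centered, first-moment form of the change of trajectory measure used by Jia et al. (2025) and Ren & Xie (2026).

**Lemma D.2.** *For any $g(\tau)=\sum_hg_h(s_h,a_h)$ with bounded $g_h$, and any policy $\pi$,*

$$|\mathbb E_\pi g-\mathbb E_\mu g|\le\sqrt{\chi(\pi)\operatorname{Var}_\mu g}.$$

*Proof.* The bound with $C_{\rm TR}$ follows from Jensen's inequality and $\mathbb E_\pi(g-\mathbb E_\mu g)^2\le C_{\rm TR}(\pi)\operatorname{Var}_\mu g$.

For the other bound, let $Q,V$ be the values of $\mu$ for the reward $g$. Put

$$A_h=Q_h(s_h,a_h)-V_h(s_h),\qquad\xi_h=V_{h+1}(s_{h+1})-\mathbb E[V_{h+1}(s_{h+1})\mid s_h,a_h].$$

Then $g-\mathbb E_\mu g=\sum_h(A_h+\xi_h)$. Under $\mu$, the sequence $A_1,\xi_1,A_2,\xi_2,\dots$ consists of martingale differences, so $\sum_h\mathbb E_\mu A_h^2\le\operatorname{Var}_\mu g$. Under $\pi$, each $\xi_h$ has mean zero. Hence

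$$|\mathbb E_\pi g-\mathbb E_\mu g|\le\sum_h\sqrt{C_{\rm ST}(\pi)\,\mathbb E_\mu A_h^2}\le\sqrt{HC_{\rm ST}(\pi)\operatorname{Var}_\mu g}.\qquad\square$$

**Lemma D.3.** *Under Assumption 1, with probability at least $1-2\delta/3$, every $r\in\mathcal G$ satisfies $\frac12\Delta_R(r)+L_R\ge0$ and, for every policy $\pi$,*

$$e_\pi(r)\le\kappa\sqrt{\frac{\chi(\pi)}M}\left(\sqrt{\tfrac12\Delta_R(r)+L_R}+\tfrac12\sqrt{L_R}\right).$$

*Proof.* Let $g=r^\star-r$. Bernoulli laws with means $x,y$ have $\mathrm{Hel}\ge(x-y)^2/2$. The expected squared Hellinger distance between the label laws of $r^\star$ and $r$ is thus at least

$$\frac{\mathbb E\big(g(\tau^1)-g(\tau^0)\big)^2}{2\kappa^2}=\frac{\operatorname{Var}_\mu g}{\kappa^2}.$$

By Lemma D.1, with probability at least $1-\delta/3$, all $r\in\mathcal G$ satisfy

$$0\le M\operatorname{Var}_\mu(g)/\kappa^2\le\tfrac12\Delta_R(r)+L_R.$$

By Hoeffding's inequality, with probability at least $1-\delta/3$, all $r\in\mathcal G$ also satisfy

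$$|\widehat{\mathbb E}\,r(\tau)-\mathbb E_\mu r(\tau)|\le R\sqrt{\frac{L_R}{2n}}\le\frac\kappa4\sqrt{\frac{L_R}M},$$

where we used $n\ge2M$ and $\kappa\ge2R$.

Finally, write $e_\pi(r)=(\mathbb E_\pi g-\mathbb E_\mu g)+(\mathbb E_\mu g-\widehat{\mathbb E}g)$. Bound the first term by Lemma D.2. Bound the second by applying the last display to $r$ and $r^\star$, and use $\chi(\pi)\ge1$. $\square$
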